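# A Prediction-Correction Algorithm with Few Hessians for Real-Time Model Predictive Control, and Deterministic Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of tracking the solution of a nonlinear Model Predictive Control problem without inequality constraints, when the Hessian of the Lagrangian is Lipschitz and uniformly invertible at the tracked solution. Let $h$ be a normalized bound on the state variation per sample and $\eta\le1$ the normalized accuracy. The guarantee of Paternain, Morari and Ribeiro requires $h<2$ and at least two Hessian inversions per sample. Our algorithm works for every $h$. For any integer $\rho\ge1$ it uses at most $\lceil hT/\rho\rceil$ Hessians in $T$ samples and at most $\lceil28\rho W\rceil$ Hessian-vector products in each sample, where $W=2h+\log_2(1+4h/\eta)$. Thus one Hessian per sample always suffices. If $h\le\eta/224$, one product per sample reduces the number of Hessians to $1+O(h^2T/\eta)$. We prove that this trade-off is optimal up to an absolute constant among deterministic algorithms, in the worst case over dimensions and disturbances. That result assumes an invertibility margin below an absolute constant and a Hessian budget below a small multiple of $T\min\{h,1\}$. For fixed $\eta$, optimality extends to budgets below a small multiple of $Th$.

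## I. Introduction

A Model Predictive Controller (MPC) solves an optimal control problem each time the state of the plant is measured. Consecutive problems are close, so a few Newton steps may be enough to follow their solution. The expensive part of a step is forming and factoring the Hessian of the Lagrangian. Multiplying that Hessian by a vector is much cheaper: with automatic differentiation it costs a constant multiple of evaluating the Lagrangian.

Paternain, Morari and Ribeiro [1, Theorem 2] analyze a prediction step followed by Newton corrections. If the state variation is below a threshold, which implies $h<2$ in our normalization, they maintain the required accuracy $\eta$ with about $1+\log_2(1+\log_2(1/\eta))$ Hessian inversions per sample, and at least two. Their theorem leaves open what happens above the threshold and how many Hessians are necessary.

Several methods address parts of these questions. The real-time iteration [2] and Euler–Newton continuation [3] relinearize at every sample. Large variations can be subdivided, with a number of linearizations proportional to the normalized path length, as in [4]. A linear lower bound for Gauss–Newton-type methods on static equations is given in [5]. Multi-level and adjoint-based schemes [6], [7] reuse an old matrix, but their contraction guarantees require its relative error to be below one. The assumptions of [1] ensure this for only $O(1/h)$ samples, which leads to order $hT$ Hessians in $T$ samples. Newton–Krylov controllers [8] use Hessian-vector products and can be preconditioned [9]. Without a preconditioner, Krylov iteration bounds depend on the norm of the Hessian, which the assumptions do not bound.

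The balance between gradients and Hessians has been studied for the minimization of a fixed function, with upper bounds in [10], [11] and lower bounds in [12], [13]. Those results do not cover the present task. Here the optimality system is indefinite, it is known to be regular only near one branch of solutions, and that branch must be approximated at every sample.

Under the assumptions of [1] we show that (i) an old Hessian remains a useful preconditioner far beyond the quadratic convergence region (Propositions 2 and 3). Consequently, (ii) any state variation can be tracked for $T$ samples with $M$ Hessians, $1\le M\le hT$, and $O(T^2hW/M)$ products, with a hard bound on the products in each sample (Theorem 1). For slow plants, fixed accuracy and one product per sample, the average number of Hessians per sample is $O(h^2)$ (Corollary 1). This compares with at least two in [1] and order $h$ for direct reuse. Finally, (iii) no deterministic algorithm improves this trade-off by more than a constant factor (Theorem 2). The lower bound allows disturbances and large dimensions. It requires a small invertibility margin and $M\le cT\min\{h,1\}$, or $M\le cTh$ when $\eta$ is fixed, for an absolute constant $c$.

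Preconditioning with a regularized function of an old Hessian appears in [11]. Our lower bounds use the resisting oracles and chains of [14], [15]. Cascades of linear systems with gated right-hand sides appear in [16], and chains in which a Hessian reveals a whole block appear in [12]. The additional difficulty here is to hide large curvature from Hessian evaluations while keeping an MPC problem with a globally Lipschitz Hessian and a uniformly regular, unique minimizer.

## II. Model Predictive Control

Consider the plant $x(k+1)=f(x(k),u(k))+\varpi(k)$, with state $x\in\mathbb R^n$, input $u\in\mathbb R^p$ and disturbance $\varpi$. The nominal plant of [1] has $\varpi=0$. At state $x$ the controller considers

$$\min_{\bar x,\bar u}\ \sum_{i=1}^H\ell(\bar x_i,\bar u_i)+\ell_H(\bar x_{H+1})\quad\text{s.t.}\quad \bar x_1=x,\quad \bar x_{i+1}=f(\bar x_i,\bar u_i).\tag{1}$$

With $z=(\bar x,\bar u,\lambda)$, the Lagrangian is

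$$\mathcal L(x,z)=\sum_{i=1}^H\Big[\ell(\bar x_i,\bar u_i)+\lambda_{i+1}^\top\big(\bar x_{i+1}-f(\bar x_i,\bar u_i)\big)\Big]+\ell_H(\bar x_{H+1})+\lambda_1^\top(\bar x_1-x).$$

Write $F(x,z)=\nabla_z\mathcal L(x,z)$ and $K(z)=\nabla_{zz}^2\mathcal L(x,z)$. The symmetric matrix $K$ does not depend on $x$, and $\|\partial F/\partial x\|=1$. Norms are Euclidean or induced, and arithmetic is exact. At sample $k$ the controller computes an approximate zero $z_k$ of $F(x(k),\cdot)$ and applies its component $\bar u_1$.

We count two operations:

- A *Hessian call* at $(x,z)$ returns $\mathcal L(x,z)$, $F(x,z)$ and $K(z)$.
- A *sweep* at $(x,z)$ in direction $\zeta$ returns $\mathcal L(x,z)$, $F(x,z)$ and the single product $K(z)\zeta$.

## III. Lazy Prediction-Correction LPC-MPC

The following are Assumptions 4–6 of [1] for problem (1), with the continuity of the tracked branch made explicit.

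**Assumption 1.** $\|x(k+1)-x(k)\|\le BT_s$ for all $k$, where $T_s$ is the sampling time.

**Assumption 2.** There are $m>0$ and a continuous map $z^\star$ such that, for all $x\in\mathbb R^n$, $F(x,z^\star(x))=0$ and every eigenvalue of $K(z^\star(x))$ exceeds $2m$ in absolute value.

**Assumption 3.** The functions $f,\ell,\ell_H$ are twice continuously differentiable and $K$ is $L$-Lipschitz.

Define the normalized error, distance and variation by

$$e(x,z)=\frac Lm\|z-z^\star(x)\|,\qquad d(x,x')=\frac{L\|x-x'\|}{2m^2},\qquad h=\frac{LBT_s}{2m^2}.$$

As in [1], the goal is $e(x(k),z_k)\le\eta$ for a given $\eta\in(0,1]$. The hypothesis of [1, Theorem 2] is $B^2T_s^2<m^2/(L^2\delta_1)$ with a constant $\delta_1\ge1/(16m^2)$, so it implies $h<2$. We also set

$$W=2h+\log_2(1+4h/\eta)\le 8h/\eta.\tag{2}$$

Fix an integer $\rho\ge1$. The controller stores an *anchor* $(\hat x,\hat z)$ and a Cholesky factorization that allows multiplication by

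$$P=\big(K(\hat z)^2+\sigma^2\,\mathrm{Id}\big)^{-1},\qquad \sigma=(\rho+1)m.\tag{3}$$

Let $t_1,\dots,t_{7\rho}$ be the roots of the Chebyshev polynomial of degree $7\rho$ for the interval

$$\mathcal I=\Big[\frac1{2(\rho+2)^2},\ 2\Big].$$

The *lazy step* at $(x,z)$ starts from $\Delta_0=0$, computes

$$\Delta_j=\Delta_{j-1}-t_j^{-1}K(z)P\big(K(z)\Delta_{j-1}+F(x,z)\big),\qquad j=1,\dots,7\rho,\tag{4}$$

and returns $z+\Delta_{7\rho}$. It takes $14\rho$ sweeps and $7\rho$ solves with the stored factor, and it approximates a Newton step. Since $F$ is affine in $x$, a Newton step at a new state includes the prediction step of [1].

Samples are grouped into blocks of length $b$, each with $N_1$ prediction steps and $N_2$ further corrections:

$$\varepsilon=\eta/4,\quad b=\max\{1,\lfloor\varepsilon/h\rfloor\},\quad N_1=\lceil4bh\rceil,\quad N_2=\lceil\log_2\max\{1,h/\varepsilon\}\rceil.$$

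**Algorithm 1 (LPC-MPC).**

1. Set $z=z_0$ and $(\hat x,\hat z)=(x(0),z_0)$. Compute the factorization in (3) and publish $z_0$.
2. For $i=1,2,\dots$, do the following for $j=1,\dots,N_1+N_2$, and then publish $z$. Divide the sweeps as evenly as possible among samples $ib,\dots,ib+b-1$.
   - Set the target $x_j=x((i-1)b)+\min\{j/N_1,1\}\,[x(ib)-x((i-1)b)]$.
   - If $d(x_j,\hat x)>\rho$, set $(\hat x,\hat z)=(x_j,z)$ and recompute the factorization.
   - Replace $z$ by the result of the lazy step at $(x_j,z)$.
3. At the end of sample $k$, let $z_k$ be the last published vector.

## IV. Computational Complexity of LPC-MPC

We first record two standard estimates.

**Proposition 1.** *Let Assumptions 2 and 3 hold. Then $\frac Lm\|z^\star(x)-z^\star(x')\|\le d(x,x')$. If $e(x,z)\le1$, then $\|K(z)^{-1}\|\le1/m$, and $\Delta^\star=-K(z)^{-1}F(x,z)$ satisfies $e(x,z+\Delta^\star)\le e(x,z)^2/2$.*

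*Proof.* By continuity and the implicit function theorem, $z^\star$ is differentiable with derivative of norm at most $1/(2m)$. This gives the first claim. If $e(x,z)\le1$, then $\|K(z)-K(z^\star(x))\|\le m$, which bounds the inverse. With $r=z-z^\star(x)$,

$$z+\Delta^\star-z^\star(x)=K(z)^{-1}\int_0^1\big(K(z)-K(z-tr)\big)r\,dt,$$

and this has norm at most $L\|r\|^2/(2m)$. ∎

The next result requires neither definiteness nor a bound on the norm of the Hessian.

**Proposition 2.** *Let $K,\hat K$ be symmetric, with $\|K^{-1}\|\le1/m$ and $\|K-\hat K\|\le\sigma=(\rho+1)m$. If $P=(\hat K^2+\sigma^2\mathrm{Id})^{-1}$, then the eigenvalues of $KPK$ lie in $\mathcal I$.*

*Proof.* For any vector $\zeta$ we have $\sigma\|\zeta\|\le(\rho+1)\|K\zeta\|$, and hence $\|\hat K\zeta\|\le(\rho+2)\|K\zeta\|$. Also $\|K\zeta\|\le\|\hat K\zeta\|+\sigma\|\zeta\|$. Therefore

$$\tfrac12\|K\zeta\|^2\le\|\hat K\zeta\|^2+\sigma^2\|\zeta\|^2\le2(\rho+2)^2\|K\zeta\|^2.$$

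The middle expression is $\zeta^\top P^{-1}\zeta$. Thus the eigenvalues of $P^{1/2}K^2P^{1/2}$, which equal those of $KPK$, lie in $\mathcal I$. ∎

Because $KPK$ is symmetric, iteration (4) reduces the error directly in the Euclidean norm. No logarithmic factor is lost in a change of norm.

**Proposition 3.** *Let Assumptions 2 and 3 hold. If $e(x,z)\le\frac12$, $e(\hat x,\hat z)\le\frac12$ and $d(x,\hat x)\le\rho$, then the lazy step returns $z^+$ with $e(x,z^+)\le e(x,z)/2$.*

*Proof.* Proposition 1 gives $\|z-\hat z\|\le(\rho+1)m/L$, so Proposition 2 applies to $K=K(z)$ and $\hat K=K(\hat z)$. By (4),

$$\Delta_{7\rho}-\Delta^\star=-\prod_{j=1}^{7\rho}\big(\mathrm{Id}-t_j^{-1}KPK\big)\Delta^\star.$$

For the $q$ Chebyshev roots of a positive interval with endpoint ratio $\chi$, the classical bound on $|\prod_j(1-t/t_j)|$ over that interval is

$$2\Big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\Big)^q\le2\exp(-2q/\sqrt\chi).$$

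Here $q=7\rho$ and $\sqrt\chi=2(\rho+2)$, so the bound is at most $2\exp(-7/3)<1/5$. Writing $e=e(x,z)\le\frac12$, we obtain

$$e(x,z^+)\le\frac{e^2}2+\frac15\Big(e+\frac{e^2}2\Big)\le\frac e2.\qquad∎$$

We can now bound the cost of the controller without restricting the state variation.

**Theorem 1.** *Let Assumptions 1–3 hold with any $h>0$. Let $\eta\in(0,1]$, let $\rho\ge1$ be an integer, and suppose $e(x(0),z_0)\le\eta/4$. Then Algorithm 1 satisfies*

$$\|z_k-z^\star(x(k))\|\le\eta m/L\qquad\text{for all }k\ge0.$$

*It performs at most $\lceil28\rho W\rceil$ sweeps in each sample. Through sample $T\ge1$ it performs at most $28\rho WT$ sweeps and at most $\lceil hT/\rho\rceil$ Hessian calls, each with one factorization, including the initial one.*

*Proof.* We show by induction that every anchor has error at most $\frac12$ and that block $i$ ends with $e(x(ib),z)\le\varepsilon$. Both hold initially.

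Consecutive targets have distance at most $\gamma=bh/N_1\le\frac14$. If the error at one target is at most $\max\{\varepsilon,\gamma\}$, then before the step at the next target it is at most $\max\{\varepsilon,\gamma\}+\gamma\le\frac12$. Any new anchor therefore has error at most $\frac12$, and Proposition 3 restores the bound $\max\{\varepsilon,\gamma\}$. If $h\le\varepsilon$, this bound is $\varepsilon$. Otherwise $b=1$ and the bound is at most $h$, which the $N_2$ corrections reduce to $\varepsilon$. This completes the induction.

The result of block $i$, with $z_0$ counted as block $0$, is used no later than sample $ib+2b-2$. Its error while in use is at most $\varepsilon+(2b-2)h\le3\varepsilon\le\eta$.

To count sweeps, put $s=h/\varepsilon$. If $s\le1$, then

$$(N_1+N_2)/b=1/\lfloor1/s\rfloor\le2s\le2\log_2(1+s).$$

If $s>1$, then $b=1$ and

$$N_1+N_2\le4h+2+\log_2s\le4h+2\log_2(1+s).$$

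In both cases a block takes at most $28\rho Wb$ sweeps. At most $T/b$ blocks begin by sample $T$, which gives both bounds on sweeps.

The targets used through sample $T$ lie in order on a polygon of $d$-length at most $hT$. Consecutive anchors are more than $\rho$ apart, so the anchor changes strictly fewer than $hT/\rho$ times. ∎

If only $e(x(0),z_0)\le\eta$ is known, as in [1], two offline Newton steps give the required initial accuracy. The proof uses Assumption 3 only between points within $m/L$ of the branch. This matters because the global assumption forces $f$ to be a polynomial of degree at most two.

**Corollary 1.** *Under the hypotheses of Theorem 1:*

*(a) For every $h$, accuracy $\eta$ is maintained with at most one Hessian call and $\lceil28\lceil h\rceil W\rceil$ sweeps in each sample.*

*(b) If $h\le\eta/224$, accuracy $\eta$ is maintained with at most one sweep in each sample and at most $\lceil448h^2T/\eta\rceil$ Hessian calls through sample $T$.*

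*Proof.* For (a), take $\rho=\lceil h\rceil$. The targets of a block are within distance $h$ of each other, so the anchor changes at most once per block. For (b), take $\rho=\lfloor\eta/(224h)\rfloor\ge\eta/(448h)$ and use (2). ∎

For fixed $\eta$, part (b) makes the number of Hessians per unit of time $O(T_s)$, whereas in [1] it is of order $1/T_s$. The doubly logarithmic count of [1] also extends to every $h$. Run (a) with accuracy $1$, which takes $O(1+h^2)$ sweeps per sample, and apply $\lceil\log_2(1+\log_2(1/\eta))\rceil$ exact Newton steps to a copy of each output. Proposition 1 then gives accuracy $\eta$.

The saving carries over to arithmetic. When the variables are ordered by stage, the matrix factored in (3) is block banded. With $\nu=n+p$, a factorization costs $O(H\nu^3)$ operations and a solve costs $O(H\nu^2)$. If Hessian calls and sweeps have these respective costs, then $\rho=\lceil\sqrt\nu\rceil$ gives an average of $O(H\nu^{5/2}W)$ operations per sample after initialization.

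## V. Lower Bounds

A *deterministic tracking algorithm* knows $n,p,H,m,L,BT_s,\eta,T$ and receives $x(0)$ and $z^\star(x(0))$. At each sample it observes $x(k)$, makes sweeps and Hessian calls at arbitrary points, and outputs $z_k$. It has no other access to the problem. Memory and other computation are unrestricted.

Call $(M,G)$ *sufficient* if, in every dimension, some such algorithm achieves $e(x(k),z_k)\le\eta$ for all $k\le T$ with at most $M$ Hessian calls and $G$ sweeps in total, offline calls included. This must hold for every problem satisfying Assumptions 2 and 3 and every state sequence satisfying Assumption 1, so disturbances are allowed. Let $G^\star(M)$ be the least $G$ for which $(M,G)$ is sufficient.

In this section $H,T,M\ge1$ are integers, $L,h>0$ and $\eta\in(0,1]$. The first bound measures the cost of following a long branch.

**Proposition 4.** *There is an absolute constant $c>0$ such that $m\le c$ and $M\le cTh$ imply $G^\star(M)\ge cT^2h^2/M$.*

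*Proof.* See Appendix B. ∎

In that proof the state moves along a known straight line, and only the last output is tested. The second bound measures the cost of reacting accurately to new measurements.

**Proposition 5.** *There is an absolute constant $c>0$ such that $m\le c$ and $M\le cT\min\{h,1\}$ imply*

$$G^\star(M)\ge\frac{cT^2h}M\ln\Big(1+\frac{\min\{h,1\}}\eta\Big).$$

*Proof.* See Appendix C. ∎

In both constructions Assumption 3 holds globally and the tracked solution is the unique global minimizer of (1). Regarding the condition $m\le c$, note that $m<\frac12$ in every problem, because the columns of $K$ corresponding to $\lambda_1$ have norm one.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for deterministic tracking algorithms when $m\le c$.*

*(a) If $M\le cT\min\{h,1\}$, then*

$$\frac{cT^2hW}M\le G^\star(M)\le\frac{56\,T^2hW}M.$$

*(b) If $M\le cTh$, then*

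$$\frac{cT^2h^2}M\le G^\star(M)\le\frac{448\,T^2h^2}{\eta M}.$$

*Proof.* Take $c\le1$. For the upper bounds, apply Theorem 1 with $\rho=\lceil hT/M\rceil\le2hT/M$ and use (2). The lower bound in (b) is Proposition 4. For (a), observe that

$$\ln(1+4h/\eta)\le4h+4\ln\big(1+\min\{h,1\}/\eta\big).$$

For $h\le1$ this follows from $1+4t\le(1+t)^4$, and for $h>1$ from $1+4h/\eta\le(1+4h)(1+1/\eta)$. Averaging the bounds of Propositions 4 and 5 and decreasing $c$ gives the claim. ∎

**Corollary 2.** *Let $m\le c$, with $c$ as in Theorem 2. If $h\ge1/c$ and $(T,G)$ is sufficient, then $G\ge ch^2T$. If $h\le\eta/224$ and $(M,T)$ is sufficient, then $M\ge ch^2T/\eta$.*

*Proof.* The first claim is part (b) with $M=T$. For the second, either $M>cTh\ge ch^2T/\eta$, or part (a) gives $M\ge cThW$. In the latter case use $W\ge4h/\eta$, which holds because $4h/\eta\le1$. ∎

Thus Corollary 1(b) has the optimal order, and so does Corollary 1(a) for large $h$ and fixed $\eta$.

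## VI. Conclusion

Under the regularity assumptions of [1], the threshold on the state variation can be removed, and Hessian evaluations can be exchanged for Hessian-vector products at an explicit rate. In the ranges of Theorem 2 this rate is optimal for deterministic algorithms. The lower bounds use high-dimensional problems with disturbances. They do not address randomized algorithms, fixed dimension, or the sharp dependence on $\eta$ for larger Hessian budgets. The constants have not been optimized, and no numerical experiments are reported.

## Appendix

### A. Auxiliary Lemmas

The first lemma turns a parametric equation

$$w+Q(w)=\psi(\tau,w)\tag{5}$$

into an MPC problem.

**Lemma 1.** *Let $Q$ be a homogeneous quadratic map with $\|D^2Q\|\le c_0$. Let $\psi$ be smooth, with $\psi(0,0)=0$ and derivatives of orders one to three bounded by $c_0$. Suppose (5) has a unique solution $w^\star(\tau)$ for every $\tau$, continuous in $\tau$, at which $\|(\mathrm{Id}+DQ-\partial_w\psi)^{-1}\|\le c_0$.*

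*Then there are $m_0,c_3>0$, depending only on $c_0$, such that for all $H$, $L$ and $m\le m_0$ there is a problem (1) with the following properties.*

1. *Assumptions 2 and 3 hold, $z^\star(0)=0$, and $z^\star$ gives the unique global minimizer.*
2. *Each $\tau$ corresponds linearly to a state, and increments $\|\Delta\tau\|\le c_3h$ satisfy Assumption 1.*
3. *At that state, $e(x,z)\le\eta$ implies that a fixed multiple of a fixed subvector of $z$ is within $\eta/100$ of $w^\star(\tau)$.*

*Proof.* Let $\mu\in(0,1]$, $x=(\xi,r)$, $u=(\tau,w,s)$ and $\vartheta(s)=\sqrt{1+\|s\|^2}-1$. Define

$$\begin{aligned}f(x,u)&=\big(0,\ \mu(w+Q(w)-s)\big),\qquad \ell_H(x)=\frac{\|x\|^2}{2\mu},\\ \ell(x,u)&=\frac{\|x\|^2}{2\mu}+\frac\mu2\|\tau-\xi/\mu\|^2+\mu\,\vartheta\big(s-\psi(\tau,w)\big).\end{aligned}\tag{6}$$

The cost in (1) is at least $\|x\|^2/(2\mu)$. Equality holds exactly when $\bar x_i=0$ for $i\ge2$, $\tau_i=\xi_i/\mu$, $w_i=w^\star(\tau_i)$ and $s_i=\psi(\tau_i,w_i)$. Together with $\lambda_1=-x/\mu$ and $\lambda_i=0$ for $i\ge2$, this defines a continuous zero $z^\star(x)$ of $F$.

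The nonquadratic terms of $\mathcal L$ act on disjoint groups of variables $(\bar u_i,\lambda_{i+1})$. The first three derivatives of $\vartheta$ are bounded independently of the dimension. Hence $K$ is $c_1\mu$-Lipschitz, with $c_1$ depending only on $c_0$.

To bound $K^{-1}$ at the solution, denote increments by primes and introduce

$$X_i=\bar x_i'/\mu,\qquad \alpha_i=\tau_i'-\xi_i'/\mu,$$

$$\beta_i=s_i'-\partial_\tau\psi\,\tau_i'-\partial_w\psi\,w_i',\qquad \gamma_i=(\mathrm{Id}+DQ)w_i'-s_i'.$$

This change of variables has an inverse bounded in terms of $c_0$. Indeed, one recovers $\bar x_i'$, then $\tau_i'$, then

$$w_i'=(\mathrm{Id}+DQ-\partial_w\psi)^{-1}(\beta_i+\gamma_i+\partial_\tau\psi\,\tau_i'),$$

and finally $s_i'$. In the new variables the quadratic form of $K/\mu$ is

$$\sum_{i=1}^{H+1}\|X_i\|^2+2\lambda_1'^\top X_1+\sum_{i=1}^H\Big[\|\alpha_i\|^2+\|\beta_i\|^2+2\lambda_{i+1}'^\top\big(X_{i+1}-(0,\gamma_i)\big)\Big].$$

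This is a direct sum of copies of three fixed nondegenerate forms in scalar variables: $\alpha^2$, $X^2+2\lambda X$ and $X^2+2\lambda(X-\gamma)$. Hence $\|K^{-1}\|\le c_2/\mu$, with $c_2$ depending only on $c_0$.

Enlarge $c_1$ so that $3c_1c_2\ge100$. Put $m_0=1/(3c_2)$, $\mu=3c_2m$ and $\Lambda=L/(c_1\mu)$. Replace $f,\ell,\ell_H$ by $\Lambda^{-1}f(\Lambda\,\cdot)$, $\Lambda^{-2}\ell(\Lambda\,\cdot)$ and $\Lambda^{-2}\ell_H(\Lambda\,\cdot)$. The Lagrangian becomes $\Lambda^{-2}\mathcal L(\Lambda x,\Lambda z)$. Its Hessian is $L$-Lipschitz, with eigenvalues of modulus at least $3m$ on the branch. This proves property 1.

The state corresponding to $\tau$ is $(\mu\tau/\Lambda,0)$, so property 2 holds with $c_3=2/(9c_1c_2^2)$. Finally, $e(x,z)\le\eta$ gives $\|\Lambda w_1-w^\star(\tau)\|\le\Lambda\eta m/L\le\eta/100$. ∎

Next, let $A$ act on vectors indexed by $l=-N,\dots,N$ through $(Ay)_l=y_{l+1}-y_{l-1}$, with $y_{\pm(N+1)}=0$. It is skew-symmetric, so $\|(\mathrm{Id}+tA)^{-1}\|\le1$ for all real $t$. Also $\|A\|\le2$.

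Given $1\le q<N$, divide the indices into $q+2$ consecutive *levels*: the *head* $\{l\le0\}$, the singletons $\{1\},\dots,\{q\}$, and the *tail* $\{l>q\}$.

**Lemma 2.** *For all integers $\rho,q\ge1$ there are $N>q$ and a unit vector $g$ supported on the head such that $y^\circ=(\mathrm{Id}+\rho A)^{-1}g$ satisfies $\|y^\circ_{\rm tail}\|\ge\frac14\exp(-q/(2\rho))$.*

*Proof.* Let $\theta\in(0,1)$ solve $\rho(\theta^{-1}-\theta)=1$. Since $\sinh t\ge t$ for $t\ge0$, we have $\theta\ge\exp(-1/(2\rho))$. Set $\hat y_l=\theta^{|l|}$. Let $\hat g_l$ be $2\theta^{|l|}$ for $l<0$, $1$ for $l=0$ and $0$ for $l>0$.

Then $(\mathrm{Id}+\rho A)\hat y-\hat g$ vanishes except at $l=\pm N$, where its entries have modulus $\rho\theta^{N+1}$. As $N\to\infty$, the tail norm of $(\mathrm{Id}+\rho A)^{-1}\hat g$ therefore tends to $\theta^{q+1}/\sqrt{1-\theta^2}$, while $\|\hat g\|\le2/\sqrt{1-\theta^2}$. Since $\theta/2>0.3$, the vector $g=\hat g/\|\hat g\|$ works for large $N$. ∎

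**The hidden operator.** Both lower bounds use $w=(v,y)\in\mathbb R^D\times\mathbb R^D$ and $J=2M$ *epochs*. Epoch $j$ has a *switch* vector $V_j\in\mathbb R^D$ and $I$ *chains* $Y_{j,i}\in\mathbb R^{D\times(2N+1)}$. The switch vectors and the columns of all chains, together called *columns*, are orthonormal. Write $v_j=V_j^\top v$ and $y_{j,i}=Y_{j,i}^\top y$, and define

$$Q(w)=\big(0,\mathcal A(v)y\big),\qquad \mathcal A(v)=\sum_{j,i}v_jY_{j,i}AY_{j,i}^\top.\tag{7}$$

The matrix $\mathcal A(v)$ is skew-symmetric with norm at most $2\|v\|$, so $\|D^2Q\|\le4$. The map $\mathrm{Id}+DQ(w)$ sends $(v',y')$ to $\big(v',(\mathrm{Id}+\mathcal A(v))y'+\mathcal A(v')y\big)$. Therefore

$$\|\mathcal A(v')y\|\le2\|v'\|\ \text{ for all }v'\quad\Longrightarrow\quad\|(\mathrm{Id}+DQ(w))^{-1}\|\le3.\tag{8}$$

**The adversary.** Let $(M,G)$ be sufficient. We run a corresponding algorithm and fix the columns gradually. A column is *free* until it is fixed. It is then chosen orthogonal to all fixed columns and to every $\mathbb R^D$-block of every point, direction and output produced so far, including those of the call being answered. The number of these constraints is bounded independently of $D$, so a large enough $D$ can be selected in advance.

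We will ensure that each answer is the same for all permitted choices of the remaining columns. After all columns have been fixed, the interaction is then a true run of the deterministic algorithm on one problem and one state sequence. It must therefore respect the budget and the accuracy requirement.

The Lagrangian of (6) depends on the columns only through $\psi$ and through terms $\lambda^\top Q(w)$. The latter are sums of monomials $\pm v_j(y_{j,i})_l(\lambda_{j,i})_{l\pm1}$, where $\lambda_{j,i}$ denotes the coordinates of the relevant multiplier block along $Y_{j,i}$. Each monomial involves three columns.

**Lemma 3.** *A monomial with at least two free columns when a sweep is requested contributes nothing to that sweep. A monomial with three free columns contributes nothing to a Hessian call.*

*Proof.* The monomial is a product of three linear forms. The form of a free column vanishes at the query point and on the query direction. Each term of the value, gradient or Hessian-vector product contains at least two of the forms, evaluated at the point or on the direction. Each term of the value, gradient or Hessian contains at least one form evaluated at the point. ∎

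### B. Proof of Proposition 4

*Construction.* For an integer $\rho\ge1$, use (7) and Lemma 2 with $I=q=\rho$. Then $\|y^\circ_{\rm tail}\|>1/7$.

Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Put $\Gamma(t)=t+(1-t)\Psi(t)$. Then $\Gamma(0)=0$, $\min\{t,1\}\le\Gamma(t)\le1$ for $t\ge0$, and $\Gamma(t)=1$ for $t\ge\frac12$.

For scalar $\tau$, define the *amplitudes*

$$R_j(\tau)=\rho\,\Psi\big(\tau/\rho-2(j-1)\big),\qquad a_{j,i}(\tau)=\Psi\big(\tau-(2j-1)\rho-i+1\big).$$

They rise on disjoint intervals in the order $R_1,a_{1,1},\dots,a_{1,\rho},R_2,\dots$, and all have reached their final values when $\tau\ge2\rho J$. Define the *keys*

$$\kappa_{0,\rho}=1,\qquad \kappa_{j,0}=v_j,\qquad \kappa_{j,i}=\frac{\langle y^\circ_{\rm tail},(y_{j,i})_{\rm tail}\rangle}{\|y^\circ_{\rm tail}\|^2}\quad(j,i\ge1).$$

With $\omega_j=v_j\Psi(v_j)+\Psi(\kappa_{j-1,\rho})\ge0$, set

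$$\varphi_j=R_j\,\Gamma\Big(\frac{\omega_j}{1+R_j}\Big),\qquad \varphi_{j,i}=a_{j,i}\Psi(\kappa_{j,i-1}),$$

$$\psi=\Big(\sum_j\varphi_jV_j,\ \sum_{j,i}\varphi_{j,i}Y_{j,i}g\Big).$$

*Smoothness.* Clearly $\psi(0,0)=0$. Each coefficient $\varphi$ depends on $\tau$ and on at most two of the linear forms $\kappa_{j,i}$. These forms have norm at most $7$, act on mutually orthogonal subspaces, and each enters at most two coefficients.

The partial derivatives of orders one to three of each coefficient are bounded by an absolute constant. For $\varphi_{j,i}$ this is immediate. For $\varphi_j$, the function $R\,\Gamma(\omega/(1+R))$ equals $R$ when $\omega\ge(1+R)/2$. When $0\le\omega\le(1+R)/2$, every derivative of order $o\ge1$ of $\Gamma(\omega/(1+R))$ in $(R,\omega)$ is $O((1+R)^{-o})$, which compensates for the factor $R$. The derivatives of $R_j$ and $\omega_j$ are also bounded.

At each $\tau$, at most one coefficient has a nonzero derivative involving $\tau$. The coefficients multiply orthonormal vectors, so summing squares bounds the first three derivatives of $\psi$ by an absolute constant.

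*The solution.* Equation (5) forces the components of $v$ and $y$ outside the spans of their columns to vanish. The remaining equations are

$$v_j=\varphi_j,\qquad(\mathrm{Id}+v_jA)y_{j,i}=\varphi_{j,i}\,g.$$

We show by induction, in the order of the amplitudes, that their unique solution is

$$v_j=R_j(\tau),\qquad y_{j,i}=a_{j,i}(\tau)\,y^\circ.\tag{9}$$

If the current amplitude is zero, the corresponding unknown is zero. Otherwise all earlier amplitudes have their final values, so the preceding key is at least one. For a chain we also have $v_j=\rho$, and (9) follows.

For a switch, the equation gives $0\le v_j\le R_j$, and hence $\omega_j\ge v_j+\frac12$. If $v_j<R_j/2$, then

$$\varphi_j\ge\min\Big\{R_j,\ \frac{R_j(v_j+1/2)}{1+R_j}\Big\}>v_j,$$

a contradiction. Thus $v_j\ge R_j/2$. The argument of $\Gamma$ is then at least $\frac12$, and the equation reduces to $v_j=R_j$.

At (9), each coefficient with a nonzero amplitude has the argument of its outer $\Psi$ or $\Gamma$ strictly above $\frac12$. Hence $\partial_w\psi=0$ there. Moreover $\|Ay^\circ\|=\|g-y^\circ\|/\rho\le2/\rho$, so

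$$\|\mathcal A(v')y\|^2\le\rho\,(2/\rho)^2\|v'\|^2\le4\|v'\|^2.$$

By (8), Lemma 1 applies with an absolute constant $c_0$.

*Counting calls.* Order all levels as follows: $V_1$, the levels of $Y_{1,1},\dots,Y_{1,\rho}$, then $V_2$, and so on. An epoch contains $\Pi=1+\rho(\rho+2)$ levels.

Suppose exactly the first $\pi<J\Pi$ levels are fixed. For a sweep, fix level $\pi+1$. For a Hessian call, fix the rest of the epoch containing level $\pi+1$. By Lemma 3, this determines the contribution of every monomial.

It also determines $\psi$ near the query point. A term of $\psi$ directed along level $\pi+2$ or later has a key that is zero at the query point, and for a switch $v_j$ is zero as well. Such a term vanishes in a neighborhood of that point. All other terms involve only the first $\pi+1$ levels.

Take $\tau(k)=c_3hk$ and $\rho=\lfloor c_3hT/(4M)\rfloor$, which is at least one when $c\le c_3/4$. Then $\tau(T)\ge2\rho J$, so the final solution has $y_{J,\rho}=y^\circ$.

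If $G<M\Pi$, at most $G+M\Pi<J\Pi$ levels are fixed when $z_T$ is produced. The last tail is then chosen orthogonal to that output. The error in $w$ exceeds $1/7$, contradicting property 3 of Lemma 1. Hence

$$G\ge M\Pi\ge M\rho^2\ge\frac{c_3^2T^2h^2}{64M}.\qquad∎$$

### C. Proof of Proposition 5

*Construction.* Use (7) with $\tau=(\tau^v,\tau^y)\in\mathbb R^D\times\mathbb R^D$ and

$$\psi(\tau,w)=\Big(\tau^v,\ \frac{\tau^y}{\sqrt{1+\|\tau^y\|^2}}\Big).$$

This map does not depend on $w$ or on the columns, and its first three derivatives are bounded by an absolute constant. The unique solution of (5) is

$$v=\tau^v,\qquad y=(\mathrm{Id}+\mathcal A(v))^{-1}\frac{\tau^y}{\sqrt{1+\|\tau^y\|^2}}.$$

Since $\|y\|\le1$, (8) shows that Lemma 1 applies with an absolute constant $c_0$.

Set $\delta=c_3h$, $\delta'=\min\{\delta,1\}$ and

$$n_1=\lceil\eta/\delta'\rceil,\qquad a=n_1\delta'\in[\eta,2],\qquad S=\lfloor T/(4M)\rfloor,$$

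$$\rho=\lfloor S\delta\rfloor,\qquad I=\lfloor S/(2n_1)\rfloor,\qquad q=\lceil\rho\ln(8a/\eta)\rceil.$$

For small enough $c$, the hypothesis gives $S\ge4/\delta'\ge2n_1$, so $\rho,I\ge1$. Take $N$ and $g$ from Lemma 2.

The state starts at $\tau=0$, and each of the $2M$ epochs lasts $2S$ samples. In the first $S$ samples of epoch $j$, $\tau^v$ advances by $\rho V_j$ in equal steps. Then $I$ *excursions* follow. In excursion $i$, $\tau^y$ moves from $0$ to $aY_{j,i}g$ in $n_1$ equal steps and returns in $n_1$ more. At all other times $\tau$ is constant. Every increment has norm at most $\delta$.

At the peak of excursion $i$, the solution has $y_{j,i}=ay^\circ/\sqrt{1+a^2}$. Since $q\le2\rho\ln(8a/\eta)$, its tail has norm at least

$$\frac a{12}\exp\Big(-\frac q{2\rho}\Big)\ge\frac\eta{96}.\tag{10}$$

*Counting calls.* Fix $V_j$ when epoch $j$ starts, and fix the head of $Y_{j,i}$ when its excursion starts. These columns determine the states shown to the algorithm. Each sweep during the excursion fixes the next free level of that chain, and the rest of the chain is fixed when the excursion ends. A Hessian call fixes all columns of the current epoch. By Lemma 3, every answer is determined.

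At least $M$ epochs contain no Hessian call. Suppose an excursion in such an epoch contains at most $q$ sweeps. Then its tail is still free when the output at the peak is produced, and (10) contradicts property 3 of Lemma 1. Hence $G\ge MIq$.

If $\delta'\ge\eta$, then $n_1=1$ and $a=\delta'$. If $\delta'<\eta$, then $n_1\le2\eta/\delta'$ and $q\ge2\rho$. In both cases $q/n_1\ge\rho\ln(1+\delta'/\eta)$. Using $I\ge S/(4n_1)$, $\rho\ge S\delta/2$ and $S\ge T/(8M)$, we obtain

$$G\ge\frac{T^2\delta}{512M}\ln(1+\delta'/\eta).$$

Finally, $\delta'\ge c_4\min\{h,1\}$ with $c_4=\min\{c_3,1\}$, and concavity gives $\ln(1+c_4t)\ge c_4\ln(1+t)$ for $t\ge0$. This proves the claim. ∎

## References

[1] S. Paternain, M. Morari and A. Ribeiro, "A prediction-correction algorithm for real-time model predictive control," arXiv:1911.10051, 2019.

[2] M. Diehl, H. G. Bock and J. P. Schlöder, "A real-time iteration scheme for nonlinear optimization in optimal feedback control," *SIAM J. Control Optim.*, vol. 43, 2005.

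[3] A. L. Dontchev, M. I. Krastanov, R. T. Rockafellar and V. M. Veliov, "An Euler–Newton continuation method for tracking solution trajectories of parametric variational inequalities," *SIAM J. Control Optim.*, vol. 51, 2013.

[4] M. Shub, "Complexity of Bezout's theorem VI: Geodesics in the condition (number) metric," *Found. Comput. Math.*, vol. 9, 2009.

[5] N. Yudin and A. Gasnikov, "Optimal Gauss–Newton methods: Lower complexity bounds and matching algorithms for nonlinear systems," arXiv:2612.00355, 2026.

[6] H. G. Bock, M. Diehl, E. Kostina and J. P. Schlöder, "Constrained optimal feedback control of systems governed by large differential algebraic equations," in *Real-Time PDE-Constrained Optimization*, SIAM, 2007.

[7] Q. Tran Dinh, C. Savorgnan and M. Diehl, "Adjoint-based predictor-corrector sequential convex programming for parametric nonlinear optimization," *SIAM J. Optim.*, vol. 22, 2012.

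[8] T. Ohtsuka, "A continuation/GMRES method for fast computation of nonlinear receding horizon control," *Automatica*, vol. 40, 2004.

[9] A. Knyazev and A. Malyshev, "Preconditioning for continuation model predictive control," *IFAC Conference on Nonlinear Model Predictive Control*, 2015.

[10] N. Doikov, E. M. Chayti and M. Jaggi, "Second-order optimization with lazy Hessians," arXiv:2212.00781, 2022.

[11] D. Adil, B. Bullins, A. Sidford and C. Zhang, "Balancing gradient and Hessian queries in non-convex optimization," arXiv:2510.20786, 2025.

[12] X. Zhang, L. Chen, C. Liu and J. Zhang, "Near-optimal convex optimization with lazy second-order oracles," arXiv:2610.03222, 2026.

[13] W. Wu et al., "Gradient-Hessian query tradeoffs: Matching lower bounds in logarithmic dimension," arXiv:2610.22208, 2026.

[14] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, vol. 8, 1992.

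[15] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[16] H. Zhang et al., "Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization," arXiv:2610.00245, 2026.
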